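\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.3in,right=1.3in,top=1in,bottom=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}
\title{Sharp Bulk Johnson-Lindenstrauss Lemmas for Arbitrary Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $N$ points in Euclidean space and a target dimension $k$ too small for the Johnson-Lindenstrauss lemma, how many pairwise distances can a map into $\R^k$ still preserve to within $1\pm\epsilon$?
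We determine the worst case answer up to absolute constants, allowing the map to be nonlinear and to depend on the data.
When $\epsilon\sqrt k\leq1$, the fraction preserved is the share of the fullest bin after $N/k$ balls are thrown into $1/(\epsilon\sqrt k)$ bins.
This share is of order $\epsilon\sqrt k$ for large $N$ and $k/N$ for tiny $\epsilon$; in between, it exceeds both by as much as $\log(N/k)/\log\log(N/k)$.
When $\epsilon\sqrt k\geq1$ and $N\geq k\exp(C\epsilon^2k)$, the fraction lost decays exponentially in $\epsilon^2k$, and no faster.
One dataset is extremal for all $\epsilon$ at once, so as $N$ grows, Gaussian matrices become optimal among all maps at every quantile of the error, up to a constant factor.
For Gaussian data with any covariance, we also show that no map does essentially better than principal components with two extra coordinates.
\end{abstract}

\begin{itemize}
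\item MSC: primary 68R12, 68Q87; secondary 60C05, 15A03
\item keywords: dimension reduction, Johnson-Lindenstrauss lemma, bulk, slack, anti-concentration, matrix rigidity, balls in bins, stable rank
\end{itemize}

\section{Introduction}
Let $X$ be a set of $N\geq2$ points in a Euclidean space of any dimension, and let $\epsilon\in(0,1/2]$.
We say a map $f:X\to\R^k$ \emph{preserves} the pair $x,x'$ if
\begin{equation}\label{eqn:JL}
(1-\epsilon)\norm{x-x'}\leq\norm{f(x)-f(x')}\leq(1+\epsilon)\norm{x-x'}.\tag{JL}
\end{equation}
By the Johnson-Lindenstrauss lemma~\cite{JL84}, a random linear map preserves every pair once $k$ is a large multiple of $\epsilon^{-2}\log N$.
The least dimension in which every pair can be preserved is now understood.
The lower bounds of Larsen and Nelson~\cite{LN17} and of Alon and Klartag~\cite{AK17}, together with a recent upper bound of Jain~\cite{Jai26}, show it has order
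\begin{equation}\label{eqn:allPairs}
\min\{N,\ \epsilon^{-2}\log(2+\epsilon^2N)\}.
\end{equation}

Often $k$ is dictated by something else: the next algorithm may take time exponential in $k$, or we may want a picture of the data.
Casey~\cite{Cas23} asked what becomes of the distances when $k$ is too small to keep all of them.
He gave conditions, in terms of stable ranks, under which a sub-gaussian matrix preserves the bulk of them with high probability.
Those results concern one kind of map, and they leave open how much any map could achieve.
To ask that question, let $\theta(f,\epsilon)$ be the fraction of the $\binom N2$ pairs that $f$ preserves, and set
\[
\theta^*(N,k,\epsilon):=\min_{\abs X=N}\ \max_{f:X\to\R^k}\theta(f,\epsilon).
\]

Two strategies are immediate.
A Gaussian matrix preserves a fraction of order $\min\{1,\epsilon\sqrt k\}$ on average.
Alternatively, one can preserve exactly all the distances to $k$ chosen points, a fraction of order $k/N$.
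It is natural to guess that the better of the two is optimal, but this is false.
Our main result, theorem~\ref{thm:main}, says that with
\[
p:=\epsilon\sqrt k\leq1,\qquad\rho:=k/N\leq1,\qquad\ell:=\log(e/p),
\]
the fraction $\theta^*$ is within absolute constant factors of
\begin{equation}\label{eqn:Psi}
\Psi(p,\rho):=p+\frac{\rho\,\ell}{\log(e+\rho\,\ell/p)}.
\end{equation}
This is also the order of the share of the fullest bin when $1/\rho$ balls are thrown into $1/p$ bins; compare~\cite{RS98}.
For example, any $N$ points can be mapped to the line so that order $N\log N/\log\log N$ distances are correct to within $1\pm1/N$, and some point sets allow no more.
The two immediate strategies guarantee order $N$.

The theorem also covers $p\geq1$.
There the fraction lost lies between $e^{-Cp^2}$ and $2e^{-p^2/8}$, provided $N\geq ke^{Cp^2}$.
For smaller $N$, equation~\eqref{eqn:allPairs} shows a constant multiple of $k$ dimensions already preserves everything, so all parameters are accounted for.
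Corollary~\ref{cor:dimension} reads off the optimal dimension for losing at most a fraction $\eta\leq1/2$.
Because one dataset gives the upper bounds on $\theta^*$ for all $\epsilon$ together, we can also compare whole error distributions, which we do in corollary~\ref{cor:quantiles}.

Embeddings that may ignore a fraction of the pairs are known as embeddings with slack~\cite{KSW09,ABC05}, and have mostly been studied for general metrics and larger distortion.
For random linear maps chosen without seeing the data, failure probability $\eta$ requires dimension of order $\epsilon^{-2}\log(1/\eta)$~\cite{JW13,KMN11}.
For arbitrary maps, Bartal, Fandina, and Larsen~\cite{BFL22} proved lower bounds of order $\epsilon^{-2}$ for several averaged measures of distortion.
The arguments in~\cite{LN17,AK17,BFL22} decode the dataset from its image, which needs the map to be accurate on most of the relevant pairs.
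Our bound for $p\geq1$ adapts their method.
The main contribution here is the range $p\leq1$, where the map may be wrong on nearly all pairs and a different method is needed.

In that range, bounding $\theta^*$ from above is a problem of matrix rigidity in the sense of Valiant~\cite{Val77}: we need a bounded Gram matrix that no low-rank matrix matches closely in many entries.
Independent random entries would do, but positive semidefiniteness limits their size to $N^{-1/2}$, while we need entries of size $k^{-1/2}$.
We therefore draw the entries one binary digit at a time.
Leading digits are shared by many entries, and later digits by fewer and fewer.
Each new digit then nearly halves the number of entries any low-rank matrix can match, and the excess is summable.

Section~\ref{sec:digits} builds this dataset.
Section~\ref{sec:bins} gives the matching construction, which works for every dataset, and then collects the main theorem and its corollaries.
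Section~\ref{sec:gaussian} turns from the worst case to Gaussian data, where a stable rank of the tail of the spectrum takes the place of $k$.
Three elementary estimates are left to the appendix.
We make no attempt to optimize constants.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants stay fixed.
Vector norms are Euclidean, $\norm U$ is the operator norm of a matrix $U$, and $\wh x=x/\norm x$.
We assume $1\leq k\leq N$, and $p,\rho,\ell,\Psi$ are as above.
A pair is preserved whenever its \emph{squared} distance changes by a relative error of at most $\epsilon$.
Conversely, the squared distance of a preserved pair changes by a relative error of at most $3\epsilon$.

\subsubsection{Nets and the Pseudo-Dimension}
The \emph{pseudo-dimension} of a class $\mathcal F$ of real functions is the largest $v$ for which there are points $\omega_1,\dots,\omega_v$ and levels $t_1,\dots,t_v$ such that the pattern $(\mathbf 1\{F(\omega_i)\geq t_i\})_{i\leq v}$ takes all $2^v$ values as $F$ ranges over $\mathcal F$.
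A linear space of dimension $r$ has pseudo-dimension $r$.

The $n\times n$ matrices of rank at most $r$, viewed as functions of the entry, have pseudo-dimension at most $Crn$.
Indeed, the entries are quadratic polynomials in $w=2rn$ variables.
By Warren's theorem~\cite{War68}, $v\geq w$ such polynomials have at most $(Cv/w)^w$ sign patterns, and $2^v\leq(Cv/w)^w$ forces $v\leq Cw$.
This use of Warren's theorem is standard; see~\cite{SAJ04}.

\begin{lem}\label{lem:net}
Let $\mathcal F$ have pseudo-dimension at most $v$ on a probability space, with $v\geq1$.
Let $\phi(\omega,\cdot)$ be nondecreasing with values in $[0,1]$ for each $\omega$.
For $0<\delta\leq1$, the class of functions $\omega\mapsto\phi(\omega,F(\omega))$, $F\in\mathcal F$, contains a $\delta$-net for itself in $L_1$ of size at most $(2/\delta)^{Cv}$.
\end{lem}
\begin{proof}
Composing with $\phi$ does not increase the pseudo-dimension.
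Haussler~\cite{Hau95} showed that a $[0,1]$-valued class of pseudo-dimension $v$ has no $\delta$-separated subset in $L_1$ larger than $e(v+1)(2e/\delta)^v$.
Take a maximal separated subset.
\end{proof}

\section{Controlling Low-Rank Matrices}\label{sec:digits}
Suppose $x_1,\dots,x_N$ have Gram matrix $\Gamma$ and images $y_i=f(x_i)\in\R^k$.
The matrix
\begin{equation}\label{eqn:B}
B_{ij}:=\ip{y_i}{y_j}+\tfrac12\big(\norm{x_i}^2-\norm{y_i}^2\big)+\tfrac12\big(\norm{x_j}^2-\norm{y_j}^2\big)
\end{equation}
has rank at most $k+2$, and $2(\Gamma_{ij}-B_{ij})=\norm{y_i-y_j}^2-\norm{x_i-x_j}^2$.
A preserved pair therefore satisfies
\begin{equation}\label{eqn:close}
\abs{\Gamma_{ij}-B_{ij}}\leq\tfrac32\epsilon\norm{x_i-x_j}^2.
\end{equation}
We want $\Gamma$ for which this is rare for every $B$ of low rank.
The key step is a bipartite version.

\begin{lem}\label{lem:digits}
For integers $r,n\geq1$, there are random vectors $v_1,\dots,v_n,w_1,\dots,w_n$ of norm at most $C$ such that, for every fixed $n\times n$ matrix $M$ and every $\delta>0$,
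\[
\E\max_{\rank B\leq r}\#\big\{(i,j):\abs{M_{ij}+\ip{v_i}{w_j}-B_{ij}}\leq\delta\big\}\leq Cn^2\big(\delta\sqrt r+\sqrt{r/n}\big).
\]
\end{lem}
\begin{proof}
We may assume $r\leq n$.
Let $T$ be the largest integer with $r4^T\leq n$.
For $1\leq m\leq T$, split the columns into $D_m:=\lceil r2^{3m/2}\rceil\leq n$ blocks of size at most $2n/D_m$, and let $b_m(j)$ be the block containing column $j$.
Draw independent uniform signs $\sigma_m(i,b)$, one for each level $m$, row $i$, and block $b$.
Put
\[
S_m(i,j):=\sum_{m'=1}^m2^{-m'}\sigma_{m'}(i,b_{m'}(j)).
\]
In $\bigoplus_{m\leq T}\R^{D_m}$, the vectors
\[
v_i:=\bigoplus_m2^{-7m/8}r^{-1/2}\sigma_m(i,\cdot)\qquad\text{and}\qquad w_j:=\bigoplus_m2^{-m/8}e_{b_m(j)}
\]
have squared norms at most $2\sum_m2^{-m/4}$, and $\ip{v_i}{w_j}=S_T(i,j)/\sqrt r$.

Let $\mathcal F:=\{B-\sqrt rM:\rank B\leq r+1\}$.
For $F\in\mathcal F$, call the entry $(i,j)$ \emph{alive at level $m$} if $F_{ij}-S_m(i,j)\in[-2^{-m},2^{-m})$.
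Let $\alpha_m$ be the maximum over $F$ of the fraction of entries alive at level $m$.
We claim
\begin{equation}\label{eqn:halving}
\E\alpha_m\leq C2^{-m}.
\end{equation}

Condition on the signs below level $m$, and define
\[
h_F(i,j):=\begin{cases}
+1&\text{if }F_{ij}-S_{m-1}(i,j)\in[0,2^{1-m}),\\
-1&\text{if }F_{ij}-S_{m-1}(i,j)\in[-2^{1-m},0),\\
0&\text{otherwise.}
\end{cases}
\]
An entry is alive at level $m-1$ exactly when $h_F(i,j)\neq0$.
It is alive at level $m$ exactly when $h_F(i,j)=\sigma_m(i,b_m(j))$.
The fraction alive at level $m$ is therefore
\[
\frac1{2n^2}\sum_{i,j}\abs{h_F(i,j)}+\frac{Z_F}{2n^2}\leq\frac{\alpha_{m-1}}2+\frac{Z_F}{2n^2},
\qquad Z_F:=\sum_{i,b}\sigma_m(i,b)\sum_{j\in b}h_F(i,j).
\]
Here $Z_F$ is a Rademacher sum.
By Cauchy-Schwarz within each block, its variance is at most
\[
\frac{2n}{D_m}\sum_{i,j}h_F(i,j)^2\leq\frac{2n^3\alpha_{m-1}}{D_m}.
\]
Each $h_F$ is a fixed linear combination of three threshold functions of $F$.
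Applying lemma~\ref{lem:net} to each of the three, we find at most $e^{Crnm}$ of the $h_F$ that form a $4^{-m}$-net for all of them, in $L_1$ of the uniform measure on entries.
Moving to the net changes $Z_F/n^2$ by at most $4^{-m}$.
The expected maximum of $K$ Rademacher sums of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log K}$.
After removing the conditioning with Jensen's inequality, we obtain
\[
\E\alpha_m\leq\tfrac12\E\alpha_{m-1}+C\sqrt{m\,2^{-3m/2}\,\E\alpha_{m-1}}+4^{-m}.
\]
For $a_m:=1+2^m\E\alpha_m$, this gives $a_m\leq(1+C\sqrt m\,2^{-m/4})\,a_{m-1}$, with $a_0\leq2$.
The product of these factors converges, which proves equation~\eqref{eqn:halving}.

Finally, an entry counted in the lemma has $\abs{\sqrt rB_{ij}-\sqrt rM_{ij}-S_T(i,j)}\leq\delta\sqrt r$.
Cover this window by at most $2^T\delta\sqrt r+1$ translates of $[-2^{-T},2^{-T})$.
Translating adds a constant matrix to $\sqrt rB$, which raises its rank by at most one.
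The fraction counted is thus at most $(2^T\delta\sqrt r+1)\alpha_T$, and $2^{-T}\leq2\sqrt{r/n}$.
\end{proof}

To reach all pairs, we decompose the complete graph into complete bipartite graphs.

\begin{cor}\label{cor:tree}
For $r\geq1$, there are random vectors $z_1,\dots,z_N$ of norm at most $C$ such that, for every fixed $N\times N$ matrix $M$ and every $\delta>0$,
\[
\E\max_{\rank B\leq r}\#\big\{i<j:\abs{M_{ij}+\ip{z_i}{z_j}-B_{ij}}\leq\delta\big\}\leq CN^2\big(\delta\sqrt r+\sqrt{r/N}\big).
\]
\end{cor}
\begin{proof}
Halve the interval $\{1,\dots,N\}$ repeatedly, as evenly as possible, down to singletons.
At depth $d\geq0$, at most $2^d$ intervals are split, into halves of size at most $N/2^d$.
For each split, take an independent copy of the vectors of lemma~\ref{lem:digits}, with $n$ the size of the larger half, in its own orthogonal subspace.
Scale these vectors by $2^{-d/4}$, and give the $v$'s to the left half and the $w$'s to the right half.
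Let $z_i$ be the sum of the vectors given to $i$, so $\norm{z_i}^2\leq C\sum_d2^{-d/2}$.

Each pair is separated by exactly one split.
For the pairs separated by a given split, condition on all other splits and absorb their contribution into $M$.
Lemma~\ref{lem:digits}, with tolerance $2^{d/2}\delta$, bounds the expected maximal count of these pairs by $C4^{-d}2^{d/2}N^2(\delta\sqrt r+\sqrt{r/N})$.
Now sum over the splits.
\end{proof}

\subsection{The Dataset}
We use three independent ingredients.
\begin{itemize}
\item The vectors $z_i$ come from corollary~\ref{cor:tree} with $r=k+3$.
\item The matrix $U$ is symmetric with zero diagonal, and its entries above the diagonal are independent and uniform on $[-1,1]$. It supplies all the remaining digits.
\item The unit vectors $q_1,\dots,q_N$ are independent and uniform on $\{\pm D_0^{-1/2}\}^{D_0}$, where $D_0=Ak$ and the absolute constant $A$ is chosen in lemma~\ref{lem:large}. They handle large tolerances.
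\end{itemize}
Since $\E\norm U\leq C\sqrt N$~\cite[section~4.4]{Ver18}, we may fix $s=c_0/\sqrt N$, with $c_0\leq1$, so that $\norm{sU}\leq1$ with probability at least $0.9$.
Set
\[
M_{ij}:=\ip{q_i}{q_j}+\ip{z_i}{z_j}\qquad\text{and}\qquad\Gamma:=M+2\,\mathrm{Id}+sU.
\]
When $\norm{sU}\leq1$, we have $\Gamma\succeq\mathrm{Id}$, so $\Gamma$ is the Gram matrix of a set $X=\{x_1,\dots,x_N\}$ with
\[
\norm{x_i}^2=3+\norm{z_i}^2\qquad\text{and}\qquad\sqrt2\leq\norm{x_i-x_j}\leq C_1.
\]
By equation~\eqref{eqn:close}, a preserved pair then has $\abs{\Gamma_{ij}-B_{ij}}\leq C_2\epsilon$, where $C_2:=3C_1^2/2$.
Neither $C_1$ nor $C_2$ depends on $A$.

\begin{lem}\label{lem:small}
With probability at least $0.8$, every $p\in(0,1]$ and every $B$ of rank at most $k+2$ satisfy
\[
\#\big\{i<j:\abs{\Gamma_{ij}-B_{ij}}\leq C_2p/\sqrt k\big\}\leq CN^2\Psi(p,\rho).
\]
\end{lem}
\begin{proof}
Apply corollary~\ref{cor:tree} conditionally on the $q_i$, and then Markov's inequality.
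With probability at least $0.9$,
\begin{equation}\label{eqn:coarse}
\#\{i<j:\abs{M_{ij}-B_{ij}}\leq3s\}\leq CN^2s\sqrt k\qquad\text{whenever }\rank B\leq k+3.
\end{equation}
Fix such an $M$.
By lemma~\ref{lem:Psi}(b), it is enough to treat $p\in\{1,\frac12,\frac14,\dots\}$.
Write $\delta:=C_2p/\sqrt k$.

If $\delta\geq s$, a counted pair has $\abs{M_{ij}-B_{ij}}\leq2\delta$.
We cover this window by at most $2\delta/s$ translates of $[-3s,3s]$, and equation~\eqref{eqn:coarse} bounds the count by $CN^2p$.

Suppose $\delta<s$, and let $H_B$ be $B-M$ with its entries clipped to $[-4s,4s]$.
A counted pair has $\abs{sU_{ij}-H_B(i,j)}\leq\delta$.
As $s/\delta\leq1/p$, lemma~\ref{lem:net} gives a $p\delta$-net of the $H_B$ of size at most $e^{CkN\ell}$, in $L_1$ of the uniform measure on pairs.
By Markov's inequality, $H_B$ differs from the nearest net element $H$ by more than $\delta$ on at most $pN^2$ pairs.
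So it suffices to bound, for each $H$ in the net,
\[
W_H:=\#\{i<j:\abs{sU_{ij}-H(i,j)}\leq2\delta\}.
\]
This is a sum of independent indicators.
Only pairs with $\abs{H(i,j)}\leq3s$ can contribute, each with probability at most $2\delta/s$.
Hence equation~\eqref{eqn:coarse} gives $\E W_H\leq CpN^2$.
For a large constant $K$, Chernoff's bound and lemma~\ref{lem:Psi}(c) yield
\[
\Prob\{W_H\geq K\Psi N^2\}\leq\Big(\frac{eCp}{K\Psi}\Big)^{K\Psi N^2}\leq\Big(\frac p{e\Psi}\Big)^{K\Psi N^2}\leq e^{-KkN\ell/2}.
\]
The union bound over the net is at most $e^{-10\ell}$, and these terms sum to less than $0.1$ over dyadic $p$.
\end{proof}

The next lemma is the encoding argument of~\cite{LN17}, with randomized rounding as in~\cite{AK17}, arranged to tolerate failed pairs.

\begin{lem}\label{lem:large}
There are absolute constants $A$ and $K$ with the following property.
Fix the $z_i$, and fix $U$ with $\norm{sU}\leq1$.
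With probability at least $0.9$ over the $q_i$, for every integer $t\geq1$ with $N\geq ke^{Kt^2}$, every $f:X\to\R^k$ satisfies
\[
1-\theta(f,\epsilon_t)\geq e^{-Kt^2},\qquad\text{where }\epsilon_t:=\min\{t/\sqrt k,\ 1/2\}.
\]
\end{lem}
\begin{proof}
We choose $A$ large, and then $K$ large in terms of $A$.
Let $\eta:=e^{-Kt^2}$, and suppose $f$ fails on less than a fraction $\eta$ of the pairs.
Some point lies in at most $\eta N$ failed pairs; translate its image to the origin.
All but $\eta N$ images then have norm at most $2C_1$, and we move the others to the origin.
We now have images $y_i$ of norm at most $2C_1$, with at most $2\eta N^2$ failed pairs.

Put $C_3:=C_2+3$.
If $t>\sqrt k/(8C_3)$, partition the ball of radius $2C_1$ into at most $e^{Ct^2}$ sets of diameter at most $1/2$.
Any two images in the same set form a failed pair.
There are at least $(N^2e^{-Ct^2}-N)/2>2\eta N^2$ such pairs, a contradiction.
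So assume $t\leq\sqrt k/(8C_3)$, and split the indices into $I$ and $J$ with $\abs I=\lfloor N/2\rfloor$.

\emph{Separation.}
Let $q,q'\in\{\pm D_0^{-1/2}\}^{D_0}$ differ in $m\geq D_0/4$ coordinates.
Then $\ip{q-q'}{q_j}$ is $2/D_0$ times a sum of $m$ uniform signs.
Lemma~\ref{lem:reverse}, with $v=2C_3t\sqrt A\leq\sqrt m/2$, gives
\[
\Prob\big\{\abs{\ip{q-q'}{q_j}}>2C_3t/\sqrt k\big\}\geq2\beta,\qquad\beta:=e^{-C_4At^2}.
\]
By Chernoff's bound, except with probability $4^{D_0}e^{-\beta N/8}\leq e^{-10t}$, this event occurs for at least $\beta\abs J$ indices $j\in J$, for all such $q,q'$ simultaneously.
Fix $(q_j)_{j\in J}$ with this property.

\emph{Encoding.}
Round each coordinate of each $y_i$ to an adjacent multiple of $(C_5Ak)^{-1/2}$, independently and without bias, to obtain $\tilde y_i$ of norm at most $2C_1+1$.
Write
\[
\ip{\tilde y_i}{\tilde y_j}-\ip{y_i}{y_j}=\ip{\tilde y_i-y_i}{y_j}+\ip{\tilde y_i}{\tilde y_j-y_j}.
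\]
By Hoeffding's inequality for each term, this exceeds $2t/\sqrt k$ in absolute value with probability at most $4e^{-cC_5At^2}$.
That is at most $\beta/100$ for a large absolute constant $C_5$.
So some rounding has at most $\beta N^2/200$ such pairs.
Also round each $\norm{y_i}^2$ to a multiple of $1/\sqrt k$, and call the list of all rounded values a \emph{code}.
Comparing volumes, there are at most $(C\sqrt A)^{kN}$ possible codes.

Substituting a code into equation~\eqref{eqn:B} and subtracting $\ip{z_i}{z_j}+sU_{ij}$ gives a prediction for $\ip{q_i}{q_j}$.
For a fixed code, this prediction does not depend on the $q_i$.
Call it wrong if it is off by more than $C_3t/\sqrt k$.
The code obtained from $f$ makes at most $2\eta N^2+\beta N^2/200\leq\beta N^2/100$ wrong predictions.
Say $i\in I$ \emph{matches} a code if fewer than $\beta\abs J/2$ of its predictions with $j\in J$ are wrong.
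At most $N/25$ indices of $I$ fail to match the code of $f$, so at least $N/4$ do match.

\emph{Counting.}
Now fix a code.
By separation, any two values of $q_i$ for which $i$ matches differ in fewer than $D_0/4$ coordinates.
So each $i\in I$ matches with probability at most $e^{-D_0/8}$, independently.
The probability that some code has $N/4$ matches is at most
\[
(C\sqrt A)^{kN}\,2^N\,e^{-AkN/32}\leq e^{-10kN}
\]
for large $A$.
Both failure probabilities together sum to less than $0.1$ over $t\leq\sqrt k$.
\end{proof}

\begin{thm}\label{thm:hard}
For $1\leq k\leq N$, there is a set $X$ of $N$ points such that every $f:X\to\R^k$ and every $\epsilon\in(0,1/2]$ satisfy, with $p=\epsilon\sqrt k$,
\begin{enumerate}
\item[(a)] $\theta(f,\epsilon)\leq C\Psi(p,\rho)$, if $p\leq1$;
\item[(b)] $1-\theta(f,\epsilon)\geq e^{-C(1+p^2)}$, if $N\geq ke^{C(1+p^2)}$.
\end{enumerate}
\end{thm}
Part (a) uses only the rank of $B$, so it also holds when the squared norm on $\R^k$ is replaced by an indefinite quadratic form.
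\begin{proof}
With probability at least $0.6$, we have $\norm{sU}\leq1$ along with the conclusions of lemmas~\ref{lem:small} and~\ref{lem:large}.
The first lemma gives (a).
The second, with $t=\lceil p\rceil$, gives (b).
\end{proof}

\section{The Balls-in-Bins Construction}\label{sec:bins}
The logarithms in $\Psi$ entered through a union bound, so one might suspect they are an artifact.
We now show that every dataset attains them.
Throughout this section, $X$ is an arbitrary set of $N$ points.
We begin with the two immediate strategies, both of which are standard.

\begin{lem}\label{lem:exact}
Some $f:X\to\R^k$ preserves a fraction at least $\rho$ of the distances exactly.
\end{lem}
\begin{proof}
Let $V$ be the affine span of $k$ of the points.
Map $x$ to its projection on $V$, followed by the coordinate $\operatorname{dist}(x,V)$.
This preserves the $kN-\binom{k+1}2\geq\rho\binom N2$ pairs that contain one of the $k$ points.
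\end{proof}

\begin{lem}\label{lem:gaussian}
Let $V$ be a subspace of dimension at most $k/2$, let $P$ be the orthogonal projection onto $V^\perp$, and let $R\geq1$.
If a fraction $\gamma$ of the pairs have $\norm{P(x-y)}^2\leq\norm{x-y}^2/R$, then some $f:X\to\R^k$ has $\theta(f,\epsilon)\geq c\gamma\min\{1,pR\}$.
\end{lem}
\begin{proof}
Keep the component in $V$, and apply to $Px$ a matrix with $m=\lceil k/2\rceil$ rows and independent $N(0,1/m)$ entries.
Each of the given pairs is preserved with probability at least $\Prob\{\abs{\chi_m^2/m-1}\leq\epsilon R\}$.
Now use lemma~\ref{lem:chi}.
\end{proof}

Suppose $p\leq1$, and write
\[
u:=\frac{\rho\,\ell}p\qquad\text{and}\qquad L:=\frac\ell{\log(e+u)},\qquad\text{so that}\qquad\Psi=p+\rho L.
\]
If $u$ is bounded, then $\Psi\leq(1+u)p$, which is attained up to a constant by lemma~\ref{lem:gaussian} with $V=\{0\}$.
If $L$ is bounded, the better of the two lemmas attains $\Psi$ up to a constant.
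Only the following case remains.

\begin{assumption}\label{assume}
We have $p\leq1$, $u\geq K$, and $L\geq K$, for a large absolute constant $K$.
\end{assumption}
Under this assumption, $\ell\geq K$ and $u\leq e^{\ell/K}$.
Since $p=e^{1-\ell}$, it follows that
\begin{equation}\label{eqn:tiny}
\rho\,\ell=pu\leq e^{-K/2}.
\end{equation}
In particular, $N$ is large.

The plan is to place one part of the data at random, in about $k$ groups.
Each point of the other part then spends one coordinate on each group, tuning it to preserve as many distances to that group as it can.
Below, $\gamma$ is a small absolute constant, fixed before $K$.

\begin{defn}
A \emph{scheme} consists of the following.
\begin{itemize}
\item Disjoint sets $X_1,X_2\subset X$, with at least $\gamma N^2$ pairs of $X_1\times X_2$ marked \emph{good}.
\item A partition of $X_1$ into $h$ groups of size at most $2N/h$, where $\gamma k\leq h\leq k$. We write $g(x)$ for the group of $x$.
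\item For $x\in X_1$, an image $f(x)\in\R^k$ determined by a number $a_x$. The $a_x$ are independent and uniform on an interval.
\item For $y\in X_2$, an image $f(y)\in\R^k$ determined by numbers $b_{y,1},\dots,b_{y,h}$. Each of these may be chosen freely from a set of $Q\geq\gamma/p$ \emph{bins}.
\end{itemize}
For each good pair $(x,y)$, we require disjoint intervals, one for each bin $b$, each containing $a_x$ with probability at least $pu^{-4}$.
The pair must be preserved whenever $b_{y,g(x)}=b$ and $a_x$ lies in the interval for $b$.
\end{defn}

\begin{lem}\label{lem:scheme}
Under assumption~\ref{assume}, a scheme yields a map with $\theta(f,\epsilon)\geq c\rho L$.
\end{lem}
\begin{proof}
Call $(y,g)$ \emph{rich} if $y$ has at least $\gamma N/(2h)$ good partners in group $g$.
The others account for at most $\gamma N^2/2$ good pairs, so at least $\gamma Nh/4$ choices of $(y,g)$ are rich.
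Fix one, and keep $n:=\lceil\gamma/(2\rho)\rceil$ of its partners.
By equation~\eqref{eqn:tiny}, $\ell\leq n\leq1/\rho$.
Shrink their intervals to have probability exactly $\pi:=pu^{-4}$.
We then have $n$ independent balls, each landing in any given bin with probability $\pi$, and
\[
\gamma\ell u^{-5}/2\leq n\pi\leq\ell u^{-5}.
\]

Let $m:=\lfloor L/24\rfloor$, so $1\leq m\leq\ell$ and $6m\log u\leq\ell/4$.
A given bin receives at least $m$ balls with probability at least
\[
\binom nm\pi^m(1-\pi)^n\geq\Big(\frac{n\pi}m\Big)^me^{-2n\pi}\geq u^{-6m}e^{-\ell/4}\geq e^{-\ell/2}.
\]
For multinomial counts, the probability that all lie below given levels is at most the product of the individual probabilities~\cite{Mal68}.
Since $Qe^{-\ell/2}\geq\gamma e^{\ell/2-1}\geq1$, some bin receives at least $m$ balls with probability at least $1-1/e$.

After drawing the $a_x$, let $b_{y,g}$ be the fullest bin for each rich $(y,g)$.
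Make all remaining choices arbitrarily, including the images of points outside $X_1\cup X_2$.
The expected number of preserved pairs is at least $\gamma Nhm/8\geq ckNL$.
\end{proof}

A scheme may lose a fixed power of $u$ in the probabilities, and both constructions below rely on this freedom.
In them, an asterisk stands for the nonnegative coefficient that makes a vector have unit norm, and the groups are as equal in size as possible.

\begin{lem}\label{lem:smallK}
Under assumption~\ref{assume}, if $k\leq u^6$, then $X$ has a scheme.
\end{lem}
\begin{proof}
Take a smallest closed ball that is centered at a point of $X$ and contains more than $N/2$ points.
Translate and scale so it is the unit ball.
Let $X_1$ be $\lfloor N/4\rfloor$ of its points, let $X_2:=X\setminus X_1$, and call $(x,y)$ good if $d:=\norm{x-y}\geq1$.
By minimality, each $x\in X_1$ has at least $N/2$ points at distance at least $1$, and hence at least $N/4$ good partners.
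With $T:=\norm y+1$, a good pair has
\[
d\leq T\leq d+2\leq3d.
\]
Let $a_x$ be uniform on $[-4,4]$.
For each bin $b$, we will find $a^*(b)\in[-3,3]$ such that the pair is exactly preserved when $a_x=a^*(b)$, with these values at least $2\epsilon$ apart.

If $k\leq2$, use one group and map to the line, with $f(x):=a_x$ and $f(y):=T+b_{y,1}$.
The bins are the multiples of $2\epsilon$ in $[0,1]$, and $a^*(b)=T+b-d$.

If $k\geq3$, let $h:=k-2$ and $\kappa:=\sqrt{63}/8$.
In an orthonormal basis $e_0,\dots,e_h,e'$, put
\[
f(x):=a_xe_0+\frac18e_{g(x)}\qquad\text{and}\qquad f(y):=\kappa Te_0+\frac T8\Big(\sum_{g=1}^hb_{y,g}e_g+*\,e'\Big).
\]
The bins are the multiples of $128\epsilon$ in $[0,h^{-1/2}]$.
With $b=b_{y,g(x)}$,
\[
\norm{f(x)-f(y)}^2=(\kappa T-a_x)^2+(T^2+1-2Tb)/64.
\]
The last term lies in $[0,10d^2/64]$, so the distance equals $d$ at
\[
a^*(b):=\kappa T-S(b),\qquad S(b):=\sqrt{d^2-(T^2+1-2Tb)/64}\in[0.9d,\,d].
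\]
Since $0\leq T^2-d^2\leq2(T+d)$,
\[
\abs{a^*(b)}=\frac{\abs{T^2-d^2+(1-2Tb)/64}}{\kappa T+S(b)}\leq3.
\]
Also $S'(b)=T/(64S(b))\geq1/64$, which gives the spacing.

In both cases, $\abs{a_x-a^*(b)}<\epsilon$ makes the distance correct to within $\epsilon\leq\epsilon d$.
These intervals are disjoint, and each has probability $\epsilon/4=p/(4\sqrt k)\geq pu^{-4}$.
\end{proof}

For larger $k$, losing $\sqrt k$ is too costly.
We first remove the principal components of the unit normalized data, so that what remains is either short or nearly orthogonal.

\begin{lem}\label{lem:largeK}
Under assumption~\ref{assume}, if $k>u^6$, then some $f:X\to\R^k$ has $\theta(f,\epsilon)\geq c\rho L$.
\end{lem}
\begin{proof}
Every triangle has a longest side.
By averaging, there is a $z\in X$ such that at least a third of the pairs $x,y$ in $X\setminus\{z\}$ satisfy $\norm{x-y}\geq\max\{\norm{x-z},\norm{y-z}\}$.
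Call these pairs \emph{long}, and translate $z$ to the origin.

Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $(N-1)^{-1}\sum_{x\neq0}\wh x\wh x^\top$, which sum to one.
Let $V$ be spanned by the top $\lfloor k/2\rfloor$ eigenvectors, enlarging the ambient space if necessary, and let $P$ project onto $V^\perp$.
Then
\begin{equation}\label{eqn:residual}
\sum_{x,y\neq0}\ip{P\wh x}{P\wh y}^2=(N-1)^2\sum_{i>k/2}\lambda_i^2\leq\frac{2N^2}k.
\end{equation}
Call $x$ \emph{heavy} if $\norm{P\wh x}^2\geq1/(4u)$.

Suppose fewer than $(N-1)/12$ points are heavy.
Then at least a sixth of the pairs in $X\setminus\{0\}$ are long and contain no heavy point.
Such pairs have $\norm{P(x-y)}^2\leq\norm{x-y}^2/u$.
Lemma~\ref{lem:gaussian} and equation~\eqref{eqn:tiny} give $\theta\geq cpu\geq c\rho L$.

Otherwise we build a scheme and apply lemma~\ref{lem:scheme}.
Let $X_1,X_2$ be disjoint sets of at least $N/30$ heavy points each, and let $c_{xy}$ be the cosine of the angle between $Px$ and $Py$.
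Then $\abs{c_{xy}}\leq4u\abs{\ip{P\wh x}{P\wh y}}$.
By equation~\eqref{eqn:residual} and Markov's inequality, at least half of $X_1\times X_2$ satisfies
\[
\abs{c_{xy}}\leq\Delta:=240u/\sqrt k\leq1/8.
\]
These are the good pairs.

Let $h:=\lceil k/2\rceil-3$, let $a_x$ be uniform on $[-4\Delta,4\Delta]$, and let the bins be the multiples of $2\epsilon$ in $[0,1/(2\sqrt h)]$.
With $e_0,\dots,e_h,e',e''$ orthonormal and orthogonal to $V$, define
\begin{align*}
f(x)&:=(x-Px)+\norm{Px}\Big(a_xe_0+\frac12e_{g(x)}+*\,e'\Big),\\
f(y)&:=(y-Py)+\norm{Py}\Big(\frac12e_0+\sum_{g=1}^hb_{y,g}e_g+*\,e''\Big).
\end{align*}
These images lie in $k$ dimensions.
With $b=b_{y,g(x)}$,
\[
\norm{f(x)-f(y)}^2-\norm{x-y}^2=\norm{Px}\norm{Py}\,(2c_{xy}-a_x-b).
\]
A good pair has $\norm{x-y}^2\geq\norm{Px-Py}^2\geq\norm{Px}\norm{Py}$, so it is preserved when $\abs{a_x+b-2c_{xy}}<\epsilon$.
These intervals are disjoint, and they lie in $[-4\Delta,4\Delta]$ because $b,\epsilon\leq\Delta$.
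Each has probability $\epsilon/(4\Delta)=p/(960u)\geq pu^{-4}$.
\end{proof}

We have reached the main theorem.

\begin{thm}\label{thm:main}
Let $N\geq2$, $1\leq k\leq N$, $0<\epsilon\leq1/2$, and $p=\epsilon\sqrt k$.
\begin{enumerate}
\item[(a)] If $p\leq1$, then with $\Psi$ as in equation~\eqref{eqn:Psi},
\[
c\,\Psi(p,k/N)\leq\theta^*(N,k,\epsilon)\leq C\,\Psi(p,k/N).
\]
\item[(b)] If $p\geq1$ and $N\geq ke^{Cp^2}$, then
\[
e^{-Cp^2}\leq1-\theta^*(N,k,\epsilon)\leq2e^{-p^2/8}.
\]
The last inequality holds for all $N$.
\end{enumerate}
\end{thm}
Part (a) has three ranges.
For $p\geq\rho\log(e/\rho)$, a Gaussian matrix is optimal up to a constant.
For $p\leq\rho^2$, the tolerance is worth only a constant factor over exact preservation.
At $p=\rho\to0$, the optimum exceeds both $p$ and $\rho$ by a factor of order $\log(1/\rho)/\log\log(1/\rho)$.
\begin{proof}
The upper bounds on $\theta^*$ are theorem~\ref{thm:hard}.
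Outside assumption~\ref{assume}, the lower bound in (a) follows from lemmas~\ref{lem:exact} and~\ref{lem:gaussian}.
Under the assumption, lemma~\ref{lem:gaussian} gives $cp$, and lemmas~\ref{lem:scheme} to~\ref{lem:largeK} give $c\rho L$.
The last inequality in (b) follows by averaging over a Gaussian matrix, using the standard estimate $\Prob\{\abs{\chi_k^2/k-1}>\epsilon\}\leq2e^{-k\epsilon^2/8}$.
\end{proof}

\begin{cor}\label{cor:dimension}
For $0<\eta\leq1/2$, the least $k$ with $\theta^*(N,k,\epsilon)\geq1-\eta$ is within absolute constant factors of
\[
\min\Big\{N,\ \epsilon^{-2}\log\big(2+\min\{1/\eta,\ \epsilon^2N\}\big)\Big\}.
\]
\end{cor}
\begin{proof}
Sufficiency follows from theorem~\ref{thm:main}(b) and Jain's upper bound in equation~\eqref{eqn:allPairs}.
For necessity, theorem~\ref{thm:main}(a) and lemma~\ref{lem:Psi}(a) show $\theta^*<1/2$ when $k\leq c\min\{N,\epsilon^{-2}\}$.
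This settles the case where $\Lambda:=\min\{1/\eta,\epsilon^2N\}$ is bounded.
If $\Lambda$ is large and $k\leq c\epsilon^{-2}\log\Lambda$, then $e^{C(1+p^2)}\leq\sqrt\Lambda$ and $k\sqrt\Lambda\leq N$.
Theorem~\ref{thm:hard}(b) then gives $1-\theta^*\geq\Lambda^{-1/2}>\eta$.
\end{proof}

\begin{cor}\label{cor:quantiles}
Let $g$ be a standard Gaussian variable.
For every $k\geq1$ and $\epsilon_0>0$, there is a finite set $X$ on which every map $f:X\to\R^k$ has
\[
\theta(f,\epsilon)\leq\Prob\{\abs g\leq C\epsilon\sqrt k\}\qquad\text{for all }\epsilon\in[\epsilon_0,1/2].
\]
\end{cor}
By the two chi-squared estimates used above, a Gaussian matrix satisfies the reverse inequality in expectation on every dataset, with $c$ in place of $C$.
So on this range of tolerances, no map improves the worst case error at any quantile by more than a constant factor, even by sacrificing all the other quantiles.
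\begin{proof}
Take $X$ from theorem~\ref{thm:hard}, with $N$ so large that throughout the range (b) applies, and $\Psi\leq2p$ whenever $p\leq1$.
For $p$ below a small constant, use (a) and $\Prob\{\abs g\leq x\}\geq x/2$ for $x\leq1$.
For larger $p$, use (b) and $\Prob\{\abs g>x\}\leq e^{-x^2/2}$.
\end{proof}

\section{A Further Theorem for Gaussian Samples}\label{sec:gaussian}
Now let the data be drawn like $\xi\sim N(0,\Sigma)$ in $\R^D$, where $\Sigma$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_D>0$.
In this section the map may depend on $\Sigma$ and may use fresh randomness at each point, but it is fixed before the pair is drawn.
Formally, let $\zeta\in\R^k$ be any random vector defined jointly with $\xi$, and let $(\xi',\zeta')$ be an independent copy of $(\xi,\zeta)$.
Write $\theta_\Sigma(k,\epsilon)$ for the supremum, over all such $\zeta$, of the probability that the images $\zeta,\zeta'$ preserve the pair $\xi,\xi'$.
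The relevant parameter is
\[
\tau_m:=\frac{\big(\sum_{i>m}\lambda_i^2\big)^{1/2}}{\sum_i\lambda_i}.
\]
For $m=0$, the quantity $\tau_0^{-2}$ is the $4$-stable rank of $\Sigma^{1/2}$ used in~\cite{Cas23}.

We can no longer design the digits, so we use Fourier analysis instead.
Anti-concentration of inner products on large product sets was proved by Chakrabarti and Regev~\cite{CR12} and, at the finest scale on the discrete cube, by Rao and Yehudayoff~\cite{RY22}.
We need it at all scales, after subtracting an arbitrary low-rank kernel.

\begin{lem}\label{lem:fourier}
Let $\xi,\xi'\sim N(0,\Sigma)$, and let $\alpha,\beta\in\R^r$ be random vectors with $(\xi,\alpha)$ independent of $(\xi',\beta)$.
Then for all $\delta>0$,
\[
\Prob\big\{\abs{\ip\xi{\xi'}-\ip\alpha\beta}\leq\delta\big\}\leq C\delta\Big(\sum_{i>Cr}\lambda_i^2\Big)^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $m$ be a large constant multiple of $r$; we may assume $m<D$.
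Put $\mu_i:=\min\{\lambda_i,\lambda_m\}$.
Write $\ip\xi{\xi'}=\ip{\Sigma^{1/2}\xi}h$, where $h=\Sigma^{-1/2}\xi'$ is standard Gaussian.
On an extended probability space, $\Sigma^{1/2}\xi=w+w_0$ with $w,w_0$ independent Gaussian vectors, where $w$ has variances $\mu_i^2$ in the eigenbasis of $\Sigma$.
Condition on $w_0$, and absorb $\ip{w_0}h$ into $\ip\alpha\beta$ using one more coordinate.
Rescale so that $\sum\mu_i^2=1$, which forces $\mu_i^2\leq1/m$.
It now suffices to show
\[
\Prob\{\abs Y\leq\delta\}\leq C\delta,\qquad\text{where }Y:=\ip wh-\ip\alpha\beta.
\]

We will need a small ball estimate.
For any center $a$ and any $v\geq1$, apply Markov's inequality to $\exp(-mv\norm{w-a}^2/2)$ and use the concavity of the logarithm:
\begin{equation}\label{eqn:smallBall}
\Prob\{\norm{w-a}^2\leq1/v\}\leq e^{m/2}\prod_i(1+vm\mu_i^2)^{-1/2}\leq(e/v)^{m/2}.
\end{equation}

Let $\phi_t(y):=e^{ity-y^2/2}$.
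We claim $\abs{\E\phi_t(Y)}\leq Ct^{-2}$ for $t\geq100$.
Given the claim, the law of $Y$ weighted by $e^{-y^2/2}$ has an integrable Fourier transform, and hence a density bounded by $C$.
The lemma follows.

Fix $t\geq100$.
Since $\E\ip wh^2=1$, clipping $\ip\alpha\beta$ to $[-2t,2t]$ changes $\E\phi_t(Y)$ by at most $Ct^{-2}$.
By lemma~\ref{lem:net}, the clipped linear functions of $\beta$ have a $t^{-3}$-net $b_1,\dots,b_K$ in $L_1$ of the law of $\beta$, with $K\leq t^{Cr}$.
Let $\nu=\nu(\alpha)$ index the net element nearest to the clipped $\ip\alpha\cdot$.
Since $\phi_t$ is $2t$-Lipschitz, we may replace $Y$ by $Y':=\ip wh-b_\nu(\beta)$ at a further cost of $2t^{-2}$.

Now $\phi_t(y)=\E e^{i(t+g)y}$ for a standard Gaussian $g$, and $\Prob\{t+g<t/2\}\leq e^{-t^2/8}$.
So it is enough to bound $\E e^{ivY'}$ for $v\geq t/2$.
Let $\pi_j:=\Prob\{\nu=j\}$, and let $(w',\nu')$ be an independent copy of $(w,\nu)$.
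Using Cauchy-Schwarz in $h$, and then equation~\eqref{eqn:smallBall},
\begin{align*}
\abs{\E e^{ivY'}}
&\leq\sum_{j=1}^K\E_h\big\lvert\E_{w,\nu}\mathbf 1\{\nu=j\}e^{iv\ip wh}\big\rvert
\leq\sum_{j=1}^K\Big(\E\,\mathbf 1\{\nu=\nu'=j\}e^{-v^2\norm{w-w'}^2/2}\Big)^{1/2}\\
&\leq\sum_{j=1}^K\Big(\pi_j^2e^{-v/2}+\pi_j(e/v)^{m/2}\Big)^{1/2}
\leq e^{-v/4}+\sqrt K\,(e/v)^{m/4}.
\end{align*}
As $e/v\leq t^{-1/2}$, this is at most $Ct^{-2}$ once $m/r$ is large enough.
\end{proof}

\begin{thm}\label{thm:gaussian}
For $k\geq2$ and $0<\epsilon\leq1/2$, reading $\epsilon/0$ as $\infty$,
\[
c\min\{1,\ \epsilon/\tau_{k-2}\}\leq\theta_\Sigma(k,\epsilon)\leq C\epsilon/\tau_{Ck}.
\]
\end{thm}
The lower bound is attained by principal components with two extra coordinates.
That simple map therefore matches every nonlinear one, up to constant factors in the fraction and in the dimension.
For isotropic data with $D\geq2Ck$, the optimal fraction has order $\min\{1,\epsilon\sqrt D\}$, regardless of $k$.
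\begin{proof}
Scale so that $\sum\lambda_i=1$.
As in equations~\eqref{eqn:B} and~\eqref{eqn:close}, a preserved pair has $\abs Y\leq3\epsilon(\norm\xi^2+\norm{\xi'}^2)$, where $Y=\ip\xi{\xi'}-\ip\alpha\beta$ is as in lemma~\ref{lem:fourier} with $r=k+2$.
Let $\widetilde\Prob$ reweight each copy of $(\xi,\zeta)$ in proportion to $e^{\norm\xi^2/4}$; the normalizing constant is at most $2$.
Under $\widetilde\Prob$, the copies are still independent, and $\xi$ is Gaussian with eigenvalues $\lambda_i/(1-\lambda_i/2)\geq\lambda_i$.
Splitting by the integer part $j$ of $\norm\xi^2+\norm{\xi'}^2$, the probability of preservation is at most
\[
\sum_{j\geq0}4e^{-j/4}\,\widetilde\Prob\{\abs Y\leq3\epsilon(j+1)\}\leq C\epsilon/\tau_{Ck}.
\]

For the lower bound, let $P$ project off the top $k-2$ eigenvectors.
Set $\zeta:=(\xi-P\xi,\ \norm{P\xi}e_\omega)$, where $\omega$ is uniform on $\{1,2\}$ and independent of $\xi$.
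When $\omega\neq\omega'$, the squared distance changes by exactly $2\ip{P\xi}{P\xi'}$.
Given $\xi$, the inner product $\ip{P\xi}{P\xi'}$ is a centered Gaussian variable, and its conditional variance has mean $\tau_{k-2}^2$.
By the Paley-Zygmund and Markov inequalities, with probability at least $1/24$, we have $\norm\xi^2\geq1/2$ and this variance is at most $24\tau_{k-2}^2$.

For such $\xi$, the event $\abs{\ip{P\xi}{P\xi'}}\leq\epsilon/4$ has probability at least $c\min\{1,\epsilon/\tau_{k-2}\}$.
It is symmetric under $\xi'\mapsto-\xi'$, so on at least half of it $\ip\xi{\xi'}\leq0$.
Then $\norm{\xi-\xi'}^2\geq1/2$, and the pair is preserved.
\end{proof}

\section{Appendix}
\begin{lem}\label{lem:Psi}
For $p,\rho\in(0,1]$,
\begin{enumerate}
\item[(a)] $\Psi(p,\rho)\leq p+3\rho\log(e/\rho)$;
\item[(b)] $\Psi(p',\rho)\leq2\Psi(p,\rho)$ whenever $p\leq p'\leq\min\{2p,1\}$;
\item[(c)] $\Psi\log(e\Psi/p)\geq\rho\,\ell/2$.
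\end{enumerate}
\end{lem}
\begin{proof}
Let $u=\rho\ell/p$, so $\Psi=p\,(1+u/\log(e+u))$.
For (a), if $p\geq\rho^2$, then $\ell\leq2\log(e/\rho)$.
Otherwise $u\geq p^{-1/2}$, so $\log(e+u)\geq\ell/3$.
For (b), note that $u/\log(e+u)$ increases with $u$, while $u$ decreases with $p$.
For (c), the bound $\log(e+u)\leq\sqrt{e+u}$ gives $e\Psi/p\geq\sqrt{e+u}$.
Take logarithms and multiply by $\Psi\geq\rho\ell/\log(e+u)$.
\end{proof}

\begin{lem}\label{lem:chi}
For $m\geq1$ and $v>0$, we have $\Prob\{\abs{\chi_m^2/m-1}\leq v\}\geq c\min\{1,v\sqrt m\}$.
\end{lem}
\begin{proof}
By Stirling's formula, the density of $\chi_m^2$ at $m$ is at least $c/\sqrt m$.
Its logarithmic derivative $(m-2-x)/(2x)$ is at most $2/\sqrt m$ in absolute value on $[m,m+\sqrt m]$.
So the density is at least $c/\sqrt m$ on that whole interval.
\end{proof}

\begin{lem}\label{lem:reverse}
If $S$ is a sum of $m$ independent uniform signs and $1\leq v\leq\sqrt m/2$, then $\Prob\{S>v\sqrt m\}\geq e^{-Cv^2}$.
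\end{lem}
\begin{proof}
Let $b=\lceil16v^2\rceil$.
If $m\leq b$, use $\Prob\{S=m\}=2^{-m}$.
Otherwise, split the signs into $b$ blocks of size at least $m/(2b)$.
By the Paley-Zygmund inequality and symmetry, each block sum is at least $\sqrt{m/(4b)}$ with probability at least $1/24$.
If all of them are, then $S\geq\sqrt{bm}/2>v\sqrt m$.
\end{proof}

\renewcommand\refname{Literature Cited}
\end{document}
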